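\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rank}{rank}

\title{On the Strong Mixing Threshold for the Gaussianity of Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_n$ be the Kolmogorov complexity of the first $n$ letters of a stationary finite-alphabet process with entropy rate $H$ and strong mixing coefficients $\alpha(n)$. The known central limit theorems for $K_n$ under strong mixing also assume that the process is well approximated by Markov chains. We determine what strong mixing gives by itself. If
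\[
\sum_{n}\Big(\log\frac1{\alpha(n)}\Big)^{-1/2}<\infty ,
\]
then $(K_n-\E K_n)/\sqrt n$ has a normal, possibly degenerate, limit, and $\E K_n$ may be replaced by $nH$ when the law is computable. Among rates $2^{-\ell(n)}$ with $\ell$ nondecreasing and regularly varying, this condition is also necessary, already for binary processes. In particular, the theorem fails at the rate $2^{-n^2\log^2 n}$. For computable laws and such $\ell$ of index greater than one, we find the exact worst-case order of $K_n-nH$. For computable laws with $\liminf\var(K_n)/n>0$, the standardized complexity is asymptotically normal if $n^{-2}\log(1/\alpha(n))\to\infty$, and no rate $2^{-\lambda n^2}$ suffices. The same results hold for the information $-\log P(X_1,\dots,X_n)$, with no computability assumption.
\end{abstract}

\section{Introduction}

\subsection{Motivation and objective}

Kolmogorov complexity measures how far a single word can be compressed by any algorithm. Fix a finite alphabet $A$ and an optimal universal prefix machine.

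\begin{definition}
For a word $x$ and a finite string $w$, the complexity $K(x|w)$ is the least length of a binary program that outputs $x$ when it is given $w$. We write $K(x)$ when $w$ is empty.
\end{definition}

All logarithms are in base $2$. On words of length $n$, plain complexity differs from $K$ by $O(\log n)$, so our theorems hold for it as well.

Let $\{X_i\}_{i\in\Z}$ be a stationary process with values in $A$, and write $X_{1:n}=(X_1,\dots,X_n)$. Let $P(x)$ be the probability of the word $x$, and let $I(x)=-\log P(x)$. We set
\[
K_n=K(X_{1:n}),\qquad I_n=I(X_{1:n}),\qquad H=\lim_{n\to\infty}\frac{\E I_n}{n}.
\]
The law is \emph{computable} if an algorithm approximates $P(x)$ to any requested precision. Although $K_n$ cannot be computed, its first-order behavior is given by a theorem of Levin.

\begin{theorem}[\cite{ZL}]\label{thm:levin}
For a stationary ergodic process with computable law, $K_n/n\to H$ almost surely.
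\end{theorem}

Austern and Maleki \cite{AM} asked for the size and the distribution of the error in this theorem. They proved that $(K_n-nH)/\sqrt n$ is asymptotically normal under two hypotheses. The first is a polynomial rate of strong mixing. The second is that $\log P(X_0|X_{-n:-1})$ converges at a sufficiently fast exponential rate in a suitable $L^p$ norm. For sums of bounded variables, the first hypothesis alone gives the central limit theorem. This raises the question of whether strong mixing alone makes the complexity Gaussian, and if so at what rate.

We show that it does, but only at rates far beyond exponential. The table summarizes the answer for computable laws. In the last column we assume $\liminf\var(K_n)/n>0$.

\begin{center}
\begin{tabular}{lll}
\toprule
Lower bound on $\log(1/\alpha(n))$ & Worst-case order of $K_n-nH$ & Standardized limit is normal\\
\midrule
$\lambda n$ & no rate beyond $o(n)$ & not always\\
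$n^\gamma$, $1<\gamma<2$ & $n^{1/\gamma}$ & not always\\
$\lambda n^2$ & $\sqrt n\,\log n$ & not always\\
$n^2\log^2 n$ & $\sqrt n\,\log\log n$ & always\\
$n^2\log^{2+\epsilon}n$ & $\sqrt n$ & always\\
\bottomrule
\end{tabular}
\end{center}

The exponent $2$ has a simple origin. Two words of length $n$ are nearly independent in total variation once the gap $k$ between them makes $\alpha(k)$ much smaller than $|A|^{-2n}$. Deleting the gap changes the complexity by about $k$. This is negligible when $k\ll\sqrt n$, which corresponds to $\log(1/\alpha(k))\gg k^2$. The main work is to show that this crude estimate is attained, at all scales at once, by one stationary binary process.

\subsection{Related work}

Ibragimov \cite{Ib} proved a central limit theorem for $I_n$ under strong mixing together with a rate of convergence for $\log P(X_0|X_{-n:-1})$. Under hypotheses of the same kind, Philipp and Stout \cite{PS} obtained an almost sure invariance principle, and Kontoyiannis \cite{Ko} derived second-order theorems for code lengths. The theorem of \cite{AM} also has this form, and it does not need a computable law. Haydn \cite{Ha} removed the hypothesis on conditional probabilities by assuming absolute regularity ($\beta$-mixing), at a rate $O(n^{-p})$ with $p>8$ for finite alphabets. Our examples show that under strong mixing this hypothesis cannot be dropped, even at the rate $2^{-n^2\log^2n}$. Our sufficient condition does not contain the conditions of these papers, but it covers processes that are not absolutely regular (Remark~\ref{rem:beta}).

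For partial sums, Herrndorf \cite{He} gave counterexamples to the central limit theorem with arbitrarily fast strong mixing. Such examples cannot be bounded (see Theorem~\ref{thm:ibr} below). Burton, Denker and Smorodinsky \cite{BDS} constructed finite-state strongly mixing processes that are bilaterally deterministic. D\k{e}bowski \cite{De} constructed finite-alphabet ergodic processes whose mutual information between adjacent blocks grows like a power of the block length.

We use several known devices. Doubling arguments are standard for mixing sequences and are applied to $I_n$ in \cite{Ha}. Our construction uses Lindsey's lemma on bilinear forms (see \cite{CG}), a Gilbert--Varshamov type choice of a linear code made effective by conditional expectations \cite{ErS}, and the finitely dependent colorings of Holroyd and Liggett \cite{HL}.

\section{Main results}

Throughout, processes are stationary and take values in a finite alphabet. Let $\mathcal F_a^b$ be the $\sigma$-field generated by $X_i$, $a\le i\le b$. We write $\sd$ for the standard deviation.

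\begin{definition}
The strong mixing and maximal correlation coefficients are
\begin{align*}
\alpha(n)&=\sup\big\{|P(E_1\cap E_2)-P(E_1)P(E_2)| : E_1\in\mathcal F_{-\infty}^0,\ E_2\in\mathcal F_n^\infty\big\},\\
\rho(n)&=\sup\big\{|\mathrm{corr}(\Phi_1,\Phi_2)| : \Phi_1\in L^2(\mathcal F_{-\infty}^0),\ \Phi_2\in L^2(\mathcal F_n^\infty)\big\}.
\end{align*}
\end{definition}

We always have $\alpha(n)\le\rho(n)$. Our positive results assume a bound on $\alpha$, and our examples satisfy the corresponding bound on $\rho$. In the first theorem, a term with $\alpha(n)=0$ counts as zero.

\begin{theorem}\label{thm:clt}
Suppose that
\begin{equation}\label{eq:cond}
\sum_{n\ge1}\Big(\log\frac1{\alpha(n)}\Big)^{-1/2}<\infty .
\end{equation}
Then $\var(K_n)/n$ converges to some $\sigma^2\in[0,\infty)$, we have $\var(K_n-I_n)=o(n)$, and
\[
\frac{K_n-\E K_n}{\sqrt n}\to_d N(0,\sigma^2),\qquad \frac{I_n-nH}{\sqrt n}\to_d N(0,\sigma^2).
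\]
If the law is computable, then also $(K_n-nH)/\sqrt n\to_d N(0,\sigma^2)$.
\end{theorem}

To describe what happens at slower rates we need a regular scale of rates.

\begin{definition}
A \emph{rate function of index $\gamma$} is a nondecreasing map $\ell$ from $\N=\{1,2,\dots\}$ to itself such that $\ell(\lfloor xn\rfloor)/\ell(n)\to x^\gamma$ for every $x>0$. We associate with it
\[
\Psi(n)=\sqrt n\,\Big(1+\sum_{k:\ \ell(k)\le n}\ell(k)^{-1/2}\Big).
\]
\end{definition}

\begin{theorem}\label{thm:rate}
Let $\ell$ be a rate function of index $\gamma>1$.
\begin{enumerate}
\item[(a)] If $\alpha(n)\le2^{-\ell(n)}$ for all large $n$, then $\sd(K_n)=O(\Psi(n))$ and $\|I_n-nH\|_2=O(\Psi(n))$. If the law is computable, then also $\|K_n-nH\|_2=O(\Psi(n))$.
\item[(b)] There are a binary process and a constant $\theta>0$ such that, for all large $n$,
\[
\rho(n)\le2^{-\ell(n)}\qquad\text{and}\qquad \inf_{\mu\in\mathbb R}P\big(|K_n-\mu|\ge\theta\Psi(n)\big)\ge\theta .
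\]
Its law is computable if $\ell$ is computable.
\end{enumerate}
\end{theorem}

Thus, for computable $\ell$, the worst-case $L^2$ rate in Theorem~\ref{thm:levin} is exactly of order $\Psi(n)/n$. It also follows that \eqref{eq:cond} is sharp.

\begin{corollary}\label{cor:iff}
For a rate function $\ell$ of any index, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_n\ell(n)^{-1/2}<\infty$.
\item[(ii)] For every process with $\alpha(n)\le2^{-\ell(n)}$ for all large $n$, the sequence $(K_n-\E K_n)/\sqrt n$ has a normal, possibly degenerate, limit.
\item[(iii)] For every binary process with $\rho(n)\le2^{-\ell(n)}$ for all large $n$, there are numbers $\mu_n$ such that $(K_n-\mu_n)/\sqrt n$ is tight.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:clt} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If (i) fails and $\gamma>1$, then $\Psi(n)/\sqrt n\to\infty$, so Theorem~\ref{thm:rate}(b) contradicts (iii). If $\gamma\le1$, use the example for the rate function $n^2$.
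\end{proof}

When \eqref{eq:cond} fails, a normalization other than $\sqrt n$ may still give a Gaussian limit. This property has its own threshold.

\begin{theorem}\label{thm:shape}
\begin{enumerate}
\item[(a)] Suppose that the law is computable, that $n^{-2}\log(1/\alpha(n))\to\infty$, and that $\liminf\var(K_n)/n>0$. Then $(K_n-nH)/\sd(K_n)\to_d N(0,1)$.
\item[(b)] For every $\lambda>0$ there is a binary process with computable law such that $\rho(n)\le2^{-\lambda n^2}$ for all large $n$, $\var(K_n)\asymp n$, and the following holds. For no choice of $\mu_n$ and $\sigma_n>0$ does $(K_n-\mu_n)/\sigma_n$ have a subsequence that converges in distribution to $N(0,1)$.
\end{enumerate}
\end{theorem}

Finally, exponential mixing gives no rate at all in Theorem~\ref{thm:levin}.

\begin{theorem}\label{thm:exp}
Let $\lambda>0$, and let $\epsilon_n$ be a computable sequence of rationals decreasing to $0$. There is a binary process with computable law such that $\rho(n)\le2^{-\lambda n}$ and $\E K_n/n-H\ge\epsilon_n$ for all large $n$.
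\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:shape}(a) gives the same statement for $I_n$ in place of $K_n$, for an arbitrary law. All our examples satisfy $\|K_n-I_n\|_2=O(\log^2n)$, and their stated properties hold for $I_n$ too. For laws that are not computable, we make no claim about the size of $\E K_n-nH$.
\end{remark}

\begin{remark}\label{rem:beta}
Some processes satisfy \eqref{eq:cond} and are not absolutely regular. This is proved in Section~\ref{sec:beta}.
\end{remark}

\section{Proof}

The letter $C$ denotes a constant that may change from line to line. In Sections~\ref{sec:bgK}--\ref{sec:clt} it depends only on $A$ and the universal machine.

\subsection{Background on Kolmogorov complexity}\label{sec:bgK}

The next two lemmas are standard; see \cite[Chapters 3 and 4]{LV}. It is important that the constants do not depend on the condition $w$.

\begin{lemma}\label{lem:K}
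For all $n\ge1$, all $x,x'\in A^n$ and all strings $w$, the following hold.
\begin{enumerate}
\item[(K1)] $K(x|w)\le Cn$.
\item[(K2)] If $x$ and $x'$ agree outside $k$ consecutive positions, then $|K(x|w)-K(x'|w)|\le C(k+\log2n)$.
\item[(K3)] If $x=uv$, then $K(x|w)$ is within $C\log 2n$ of each of $K(u|w)+K(v|w,u)$ and $K(v|w)+K(u|w,v)$.
\end{enumerate}
\end{lemma}

Property (K3) is the symmetry of information. By the \emph{table} of a law $Q$ on a finite set of strings we mean the list of the integers $\lceil-\log Q(x)\rceil$, indexed by the support of $Q$. It is a finite string even when $Q$ is not computable.

\begin{lemma}\label{lem:code}
Let $W$ have law $Q$. Suppose that a program of $m$ bits computes from $w$ either $Q$ or its table. Then $\|K(W|w)+\log Q(W)\|_4\le C(m+1)$.
\end{lemma}

Indeed, the coding theorem gives $K(x|w)\le-\log Q(x)+C(m+1)$. In the other direction, Kraft's inequality gives $P\big(K(W|w)\le-\log Q(W)-t\big)\le2^{-t}$. In particular,
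\begin{equation}\label{eq:comp}
\|K_n-I_n\|_4=O(\log 2n)\qquad\text{if the law is computable.}
\end{equation}

\subsection{Background on mixing sequences}

\begin{theorem}[{\cite{Ib}; \cite[Theorem 18.5.4]{IL}}]\label{thm:ibr}
Let $\Sigma_n$ be the partial sums of a bounded stationary real sequence with summable strong mixing coefficients. Then $\var(\Sigma_n)/n\to\sigma^2\in[0,\infty)$ and $(\Sigma_n-\E\Sigma_n)/\sqrt n\to_d N(0,\sigma^2)$.
\end{theorem}

Assume that $\alpha(n)\to0$. Put $c_0=1+\lceil\log|A|\rceil$, and define the nondecreasing functions
\[
g(m)=\min\{k\ge1:\alpha(k)\le2^{-m}\},\qquad G(n)=g(c_0n)+\log2n .
\]

\begin{lemma}\label{lem:couple}
Let $1\le a<n$, $U=X_{1:a}$ and $V=X_{a+1:n}$. On an extended probability space there are independent words $U'$ and $V'$, distributed as $U$ and $V$, with the following properties.
\begin{enumerate}
\item[(a)] If $f:A^n\to\mathbb R$ satisfies $|f|\le Cn$ and the bound in (K2), then $\|f(UV)-f(U'V')\|_4\le CG(n)$.
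\item[(b)] $\|I(UV)-I(U')-I(V')\|_4\le CG(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=g(c_0n)$. The pair $(U,X_{a+k:n})$ takes at most $|A|^n$ values. Its law is therefore within $|A|^n\alpha(k)\le2^{-n}$ of the product of its marginals in total variation. Take an optimal coupling and fill in the missing letters according to their conditional laws. Then $UV$ and $U'V'$ agree outside $k$ consecutive positions, except with probability at most $2^{-n}$. This gives (a).

For (b), let $w$ consist of the tables of the laws of $UV$ and $U'V'$. Apply (a) to $K(\cdot|w)$, and use Lemma~\ref{lem:code} for each of the two laws.
\end{proof}

Part (b) gives $|\E I_{2n}-2\E I_n|\le CG(2n)$. Since $2^{-j}\E I_{2^jn}\to nH$, telescoping yields
\begin{equation}\label{eq:bias}
|\E I_n-nH|\le C\sum_{j\ge1}2^{-j}G(2^jn).
\end{equation}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

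We compare $K_n$ and $I_n$ with a sum over blocks of a fixed length $b$. Let $w_b$ be the table of the law of $X_{1:b}$, and put
\[
\Sigma_{n,b}=\sum_{i=1}^{\lfloor n/b\rfloor}K\big(X_{(i-1)b+1:ib}\,\big|\,w_b\big).
\]

\begin{lemma}\label{lem:block}
For $n\ge b$, both $\sd(K_n-\Sigma_{n,b})$ and $\sd(I_n-\Sigma_{n,b})$ are at most
\[
C\sqrt n\sum_{j\ge0:\ 2^jb\le2n}\frac{G(2^jb)}{\sqrt{2^jb}}+C\log2n+C_b ,
\]
where $C_b$ does not depend on $n$.
\end{lemma}

\begin{proof}
For a word $x=x^{(1)}\cdots x^{(k)}$ made of $k$ blocks of length $b$, define
\[
R_w(x)=K(x|w_b,w)-\sum_{i=1}^kK(x^{(i)}|w_b),\qquad s_k=\sup_w\ \sd\big(R_w(X_{1:kb})\big).
\]
The supremum over all conditions $w$ is what allows an induction. By Lemma~\ref{lem:code}, $s_1\le C$. A window of $m$ positions contains at most $m/b$ whole blocks and meets at most two others. Hence $R_w$ satisfies the hypotheses of Lemma~\ref{lem:couple}(a), with constants that do not depend on $b$ or $w$.

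Let $k\ge2$, $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Take $U'$ and $V'$ of lengths $k_1b$ and $k_2b$ as in Lemma~\ref{lem:couple}. By (K3), $R_w(U'V')$ is within $C\log(2kb)$ of each of
\[
R_w(U')+R_{(w,U')}(V')\qquad\text{and}\qquad R_w(V')+R_{(w,V')}(U').
\]
So its conditional standard deviation is at most $s_{k_2}+C\log(2kb)$ given $U'$, and at most $s_{k_1}+C\log(2kb)$ given $V'$. For a function of two independent variables, the variance is at most the sum of the two expected conditional variances \cite{EfS}. Together with Lemma~\ref{lem:couple}(a), this gives
\[
s_k\le\big(s_{k_1}^2+s_{k_2}^2\big)^{1/2}+CG(kb).
\]
By induction on $J$,
\[
\max_{k\le2^J}\frac{s_k}{\sqrt{kb}}\le C\sum_{j=0}^J\frac{G(2^jb)}{\sqrt{2^jb}} .
\]

Now take $k=\lfloor n/b\rfloor$ and $J=\lceil\log k\rceil$. By (K1) and (K3), $K(X_{1:n}|w_b,w)$ is within $C(b+\log2n)$ of $K(X_{1:kb}|w_b,w)$. When $w$ is empty, $K(X_{1:n}|w_b,w)$ is within $C_b$ of $K_n$. When $w=w_n$, it is within $C$ of $I_n$ in $L^2$.
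\end{proof}

We have $g(m)=1+\#\{k:\log(1/\alpha(k))<m\}$. Exchanging the order of summation gives
\[
\sum_{j\ge0}2^{-j/2}G(2^j)\le C+C\sum_{k\ge1}\Big(\log\frac1{\alpha(k)}\Big)^{-1/2}<\infty .
\]
As $G$ is monotone, $\Delta(b)=\sum_{j\ge0}G(2^jb)/\sqrt{2^jb}$ tends to $0$ as $b\to\infty$. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\frac{\sd(K_n-\Sigma_{n,b})+\sd(I_n-\Sigma_{n,b})}{\sqrt n}\le C\Delta(b).
\end{equation}

Condition \eqref{eq:cond} implies $\sum_n\alpha(n)<\infty$. So Theorem~\ref{thm:ibr} shows that $\var(\Sigma_{n,b})/n$ has a limit $\sigma_b^2$ and that $(\Sigma_{n,b}-\E\Sigma_{n,b})/\sqrt n\to_dN(0,\sigma_b^2)$. By \eqref{eq:approx}, $|\sigma_b-\sigma_{b'}|\le C\Delta(b)+C\Delta(b')$, so $\sigma_b$ converges to some $\sigma$. Letting $b\to\infty$ in \eqref{eq:approx} proves the two variance statements, and the central limit theorems for $K_n-\E K_n$ and $I_n-\E I_n$.

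By \eqref{eq:bias}, $|\E I_n-nH|\le C\sqrt n\,\Delta(n)=o(\sqrt n)$. The statement for computable laws follows from \eqref{eq:comp}. \qed

\subsection{Construction of the examples}\label{sec:constr}

We start from independent uniform letters and impose one parity check on each interval of a random family. Each check lowers the information by one bit, so $I_n$ fluctuates as the number of checks inside $[1,n]$. We first design checks that create very little correlation across a gap. We then choose the intervals, and finally recode the process in two letters. All intervals are intervals of integers.

\subsubsection{Parity checks with small maximal correlation}

Let $B=\{0,1\}\times\{-1,1\}$. An \emph{interval system} is a set $\mathcal W$ of words over $B$ of odd length at least $3$. Given $y\in B^\Z$, an interval $e=[s_e,t_e]$ is \emph{active} if $y_{s_e:t_e}\in\mathcal W$. Its center is $c_e=(s_e+t_e)/2$.

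Let $\varphi:\N\to\N$ be nondecreasing, with $\varphi(m)\ge2\log2m$ for all $m$ and $\varphi(m)\le m/100$ for all large $m$. For each $m$, let $\T_m$ be a family of at most $2^{\varphi(m)}$ subsets of $[1,m]$. We assume that the following hold for every $y$.
\begin{enumerate}
\item[(S1)] Distinct active intervals have distinct left ends, distinct centers and distinct right ends.
\item[(S2)] Let $S$ be any set of active intervals that contain $0$. If $\{t_e:e\in S\}$ is contained in $[1,m]$, then it belongs to $\T_m$. The same is true of $\{-s_e:e\in S\}$.
\end{enumerate}

\begin{proposition}\label{prop:hide}
There is a stationary process $X$ on the alphabet $B\times\F_2^8$ whose $B$-components are independent and uniform, such that
\[
I_n=10n-N_n\quad\text{almost surely},\qquad\qquad \rho(\varphi(m)+1)\le2^{-m/5}\quad\text{for all large }m .
\]
Here $N_n$ is the number of active intervals contained in $[1,n]$. The law of $X_{1:n}$ can be computed from the words of $\mathcal W$ of length at most $n$ and from $(\T_m,\varphi(m))_{m\le n}$.
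\end{proposition}

\begin{proof}
\emph{Step 1: a linear code.} We find $v_0,v_1,\ldots\in\F_2^2$ with the following property:
\begin{equation}\label{eq:code}
\text{if }T\in\T_m\text{ and }\max T=m,\text{ then }\sum_{t\in T}v_{t+i}\ne0\text{ for some }0\le i<\varphi(m).
\end{equation}
Suppose first that the $v_i$ are independent and uniform. The sum with index $i$ contains $v_{m+i}$, which occurs in no earlier sum. So a given pair $(m,T)$ violates \eqref{eq:code} with probability $4^{-\varphi(m)}$, even conditionally on $v_0,\dots,v_{m-1}$. The expected number of violations is at most $\sum_m2^{-\varphi(m)}\le\sum_m(2m)^{-2}<1$.

Now choose $v_0,v_1,\dots$ in turn, each time taking the first value that minimizes the conditional expected number of violations. This expectation stays below $1$. Each pair $(m,T)$ involves only finitely many $v_i$, so none is violated. The choice of $v_i$ depends only on the pairs with $m\le i$.

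\medskip
\emph{Step 2: the process.} Write a letter as $x_u=(y_u,a_u,a'_u,a''_u,z^-_u,z^+_u,\omega_u)$, where $y_u\in B$, $z_u^\pm\in\F_2^2$, and the other four components lie in $\F_2$. There are $2^{10}$ letters. For an interval $e=[s,t]$ with center $c$, define
\begin{equation}\label{eq:check}
f_e(x)=a_s+a'_c+a''_t+\sum_{u=s}^{c}\langle v_{u-s},z^-_u\rangle+\sum_{u=c}^{t}\langle v_{t-u},z^+_u\rangle+\sum_{i=1}^{t-c}\omega_{t-2i}\,\omega_{t-i}\ \in\F_2 ,
\end{equation}
and put $\chi_e=(-1)^{f_e}$. Both depend only on the letters in $e$.

Take independent uniform letters. For each active $e$, overwrite the bit $a''_{t_e}$ so that $f_e=0$. By (S1), this bit occurs in the check of no other active interval. The result is a stationary process $X$, in which all components other than $a''$ are still independent and uniform.

Let $J$ be a finite interval. If an active $e$ ends in $J$ and starts to the left of $J$, then its check contains the bit $a_{s_e}$. This bit lies outside $J$ and occurs in no other check. So the bits $a''_{t_e}$ of these intervals remain independent and uniform, given $y$ and the other components in $J$. Therefore
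\begin{equation}\label{eq:law}
P(X_J=x)=2^{-10|J|}\prod_{e\subset J\text{ active}}\big(1+\chi_e(x)\big).
\end{equation}
This gives the formula for $I_n$ and the last sentence of the proposition.

\medskip
\emph{Step 3: expansion across a gap.} Let $m$ be large and $k=\varphi(m)$. For $n>k$ put $U=[-n,0]$, $\Gamma=[1,k]$ and $V=[k+1,n]$. Let $\tilde\E$ refer to the law under which $x_U$, $x_\Gamma$ and $x_V$ are independent, $x_\Gamma$ is uniform, and $x_U$ and $x_V$ have the laws \eqref{eq:law}. For functions $\Phi_1$ of $x_U$ and $\Phi_2$ of $x_V$, formula \eqref{eq:law} gives
\begin{equation}\label{eq:expand}
\cov\big(\Phi_1(X_U),\Phi_2(X_V)\big)=\tilde\E\sum_{S\ne\emptyset}\tilde\E\big[\Phi_1\Phi_2\chi_S\,\big|\,y\big],\qquad \chi_S=\prod_{e\in S}\chi_e .
\end{equation}
Here $S$ runs over the sets of active intervals in $[-n,n]$ that meet $\Gamma$. Fix $y$ and such a set $S$.

If some $e\in S$ has an end or its center in $\Gamma$, then by (S1) the corresponding bit $a$, $a'$ or $a''$ occurs exactly once in $\sum_{e\in S}f_e$. Averaging over this bit shows that the term of $S$ vanishes.

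We may thus assume that every $e\in S$ has $s_e\le0$, $t_e>k$ and $c_e\notin\Gamma$. Let $S^+$ consist of those with $c_e\le0$, and $S^-$ of those with $c_e>k$. Define
\[
h(e)=\min(1-s_e,\ t_e-k),\qquad h(S)=\max_{e\in S}h(e).
\]
Then $h(e)=t_e-k$ on $S^+$ and $h(e)=1-s_e$ on $S^-$. Put $T^\pm=\{h(e):e\in S^\pm\}$. By (S2), applied to shifts of $y$, each of $T^+$ and $T^-$ belongs to $\T_h$ whenever it is contained in $[1,h]$. By (S1), these two sets determine $S$. So at most $4^{\varphi(h)}$ sets $S$ have $h(S)=h$.

\medskip
\emph{Step 4: the terms with $h(S)\le m$ vanish.} For $0\le i<k$, the coefficient of $z^+_{k-i}$ in $\sum_{e\in S}f_e$ is $\sum_{t\in T^+}v_{t+i}$, and the coefficient of $z^-_{1+i}$ is $\sum_{t\in T^-}v_{t+i}$. One of $T^\pm$ is nonempty, and its maximum $m'$ satisfies $\varphi(m')\le k$. By \eqref{eq:code}, one of these coefficients is nonzero. Averaging over the corresponding variable gives zero.

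\medskip
\emph{Step 5: the terms with $h=h(S)>m$ are small.} Condition also on $x_\Gamma$. Then $\sum_{e\in S}f_e$ is the sum of a function of $x_U$, a function of $x_V$, and a bilinear form $\omega_U^{\top}Q\,\omega_V$. By \eqref{eq:check} and (S1), for $u\in U$ and $u'\in V$ we have $Q_{u,u'}=1$ exactly when some $e\in S$ has $s_e\le u$ and $t_e=2u'-u$.

Take $[s,t]\in S$ with $h([s,t])=h$, and consider the rows $u$ such that
\[
u\equiv t\pmod 2,\qquad \max(s,\ 2k+2-t)\le u\le0 .
\]
There are at least $(h-k-2)/2$ of them. For such $u$ let
\[
\tau(u)=\max\{t_e: e\in S,\ s_e\le u,\ t_e\equiv t \ (\mathrm{mod}\ 2)\}.
\]
Then $\tau(u)\ge t$, and $\tau$ is nondecreasing. The last nonzero entry of row $u$ lies in column $(u+\tau(u))/2\in V$, and this column increases strictly with $u$. These rows are therefore linearly independent, and $\rank Q\ge(h-k-2)/2$.

With respect to uniform measures, the kernel $(-1)^{\omega_U^\top Q\omega_V}$ has $L^2$ operator norm $2^{-(\rank Q)/2}$. This is Lindsey's lemma: after linear changes of variables, it is the orthogonality of the rows of a Hadamard matrix. Given $y$ and $x_\Gamma$, the words $x_U$ and $x_V$ are independent, and $\omega_U$ and $\omega_V$ are uniform. Absorb the one-sided signs into $\Phi_1$ and $\Phi_2$, and take conditional expectations given $\omega_U$ and $\omega_V$. Neither operation increases $L^2$ norms, so
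\[
\big|\tilde\E[\Phi_1\Phi_2\chi_S\,|\,y]\big|\le2^{-(h-k-2)/4}\ \tilde\E[\Phi_1^2|y]^{1/2}\ \tilde\E[\Phi_2^2|y]^{1/2}.
\]
Insert this in \eqref{eq:expand}, apply the Cauchy--Schwarz inequality in $y$, and let $n\to\infty$. Since $k\le\varphi(h)\le h/100$ for $h>m$, we obtain for large $m$
\[
\rho(k+1)\le\sum_{h>m}4^{\varphi(h)}2^{-(h-k-2)/4}\le\sqrt2\sum_{h>m}2^{-0.22h}\le2^{-m/5}. \qedhere
\]
\end{proof}

\subsubsection{Two interval systems}

We place the centers in short arithmetic progressions. Unrestricted centers would cost an extra logarithmic factor in $\varphi$, which would lose the exact threshold.

Fix $j_0\ge7$. For each \emph{level} $j\ge j_0$, fix integers $D_j$ and $L_j$ such that
\begin{equation}\label{eq:param}
4^j\le D_j\le16^j,\qquad D_{j+1}\ge2D_j,\qquad L_j\ge10jD_j,\qquad L_{j+1}\ge8L_j .
\end{equation}
All sums over levels start at $j_0$. Define integers $k_j$ by
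\[
\frac1{16jD_j}<\pi_j:=2^{-k_j-2}\le\frac1{8jD_j}.
\]
They increase strictly with $j$. Write $y_u=(\eta_u,\xi_u)$, with $\eta_u\in\{0,1\}$ and $\xi_u=\pm1$.

A \emph{$j$-anchor} is a position at which an occurrence of the word $10^{k_j}1$ in $\eta$ ends. A position $c$ is a \emph{$j$-site} if the last $j$-anchor at or before $c$ is $c-dD_j$ for some $d\in\{j+1,\dots,2j\}$. This depends only on $\eta$ in $[c-3jD_j,c]$. Two $j$-sites with different last anchors are more than $jD_j$ apart. Hence
\begin{equation}\label{eq:ap}
\text{the $j$-sites among any $jD_j$ consecutive integers are congruent modulo $D_j$.}
\end{equation}

For $r\in\{1,2\}$, the interval $[s,t]=[c-rL_j,c+rL_j]$ is a \emph{candidate} of level $j$ and type $r$ if $c$ is a $j$-site. A candidate is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\eta_s=\eta_t=r-1$, and
\item[(ii)] no candidate of any level $i<j$ has center $c$, or left end within $2^i$ of $s$, or right end within $2^i$ of $t$.
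\end{enumerate}
Let $\Xi_{j,c}=\sum_{|u-c|\le L_j}\xi_u$, which is never zero. The two systems are as follows.
\begin{itemize}
\item \emph{System I.} The active intervals are the admissible candidates of type $1$ with $\Xi_{j,c}>0$.
\item \emph{System II.} The active intervals are those of System I, and the admissible candidates of type $2$ with $\Xi_{j,c}<0$.
\end{itemize}

\begin{lemma}\label{lem:systems}
Both rules define interval systems to which Proposition~\ref{prop:hide} applies, with
\begin{equation}\label{eq:phi}
\varphi(m)=\Big\lceil40\sum_{j<\log m}\frac{\min(m,L_j)}{D_j}\Big\rceil+12\lceil\log2m\rceil^2 .
\end{equation}
The probability $p_j$ that $[c-rL_j,c+rL_j]$ is an admissible candidate does not depend on $c$ or $r$, and
\[
\frac1{256D_j}\le p_j\le\frac1{8D_j}.
\]
The resulting law of $X_{1:n}$ is computed by a program of $O(\log^2n)$ bits. The law of $X$ is computable if $(D_j,L_j)$ is.
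\end{lemma}

\begin{proof}
\emph{Locality.} The length of an interval determines $j$ and $r$. The site condition and the center test in (ii) read $\eta$ in $[c-3jD_j,c]$. The two end tests, which are present only for $j>j_0$, read $\eta$ in $[s+1,s+3L_{j-1}]$ and in $[t-3L_{j-1},t-1]$. By \eqref{eq:param}, these three windows and the points $s,t$ are disjoint subsets of $[s,t]$. So activity is decided by $y_{s:t}$, and $p_j$ does not depend on $r$.

\emph{The bounds on $p_j$.} A position is a $j$-site with probability at most $j\pi_j\le1/(8D_j)$. For the lower bound, condition on a $j$-anchor at $c-dD_j$. Two distinct occurrences of anchor words share at most one letter, so any other given $i$-anchor has conditional probability at most $2\pi_i$. A further $j$-anchor in $(c-dD_j,c]$ thus has probability at most $4jD_j\pi_j\le1/2$.

Condition (ii) excludes $i$-sites from at most $1+4(2^{i+1}+1)\le9\cdot2^i$ positions. It fails with conditional probability at most $\sum_i9\cdot2^i\cdot2i\pi_i\le\frac94\sum_i2^{-i}\le1/4$. Condition (i) is independent of these events and has probability $1/4$. Summing over the $j$ disjoint choices of $d$ gives $p_j\ge j\pi_j/16\ge1/(256D_j)$.

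\emph{Property (S1).} Intervals of different levels are separated by (ii). Distinct intervals of the same level and type are translates of each other. Active intervals of the same level and different types have different ends by (i), and different centers by the sign rule.

\emph{Property (S2).} Consider the right ends in $[1,m]$ of active intervals that contain $0$. Those of levels $j\ge\log m$ all come from one level, by (ii). By \eqref{eq:ap} there is at most one of each type, so they give at most $(m+1)^2$ possible sets.

For a level $j<\log m$ and a fixed type, the ends lie in $[1,\min(m,4L_j)]$. Cut this range into at most $4\min(m,L_j)/(jD_j)+1$ windows of length at most $jD_j$. By \eqref{eq:ap}, the ends in one window form a subset of a residue class modulo $D_j$. There are at most $D_j2^j\le2^{5j}$ such subsets.

Let $\T_m$ consist of all unions of sets of the kinds just described. Then
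\[
\log|\T_m|\le2\log(m+1)+\sum_{j<\log m}10j\Big(\frac{4\min(m,L_j)}{jD_j}+1\Big)\le\varphi(m).
\]
The same families serve for left ends. Since $j_0\ge7$ and $D_j\ge4^j$, we have $\varphi(m)\le m/100$ for large $m$.

Finally, the data needed in Proposition~\ref{prop:hide} for length $n$ are determined by $n$ and by the numbers $D_j$ and $\min(L_j,n)$ for $j\le\log n$. These take $O(\log^2n)$ bits.
\end{proof}

Since $H=10-\lim\E N_n/n$, counting the intervals that fit in $[1,n]$ gives
\begin{equation}\label{eq:exbias}
\E I_n-nH=\sum_j\sum_r\frac{p_j}2\min(n,2rL_j),
\end{equation}
where $r=1$ for System I and $r\in\{1,2\}$ for System II. We also record a consequence of Khintchine's inequality. Let $\bar\xi_n=n^{-1/2}\sum_{u=1}^n\xi_u$. If $[c-L_j,c+L_j]\subset[1,n]$, then
\begin{equation}\label{eq:cov}
\cov\big(\mathbf 1\{\Xi_{j,c}>0\},\bar\xi_n\big)=\frac{\E|\Xi_{j,c}|}{2\sqrt n}\ge\frac12\sqrt{L_j/n}.
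\end{equation}

\subsubsection{Reduction to a binary alphabet}

Writing each letter as a binary block of fixed length would introduce a period. We use instead a finitely dependent sequence of block boundaries.

Holroyd and Liggett \cite{HL} constructed a stationary $1$-dependent proper $4$-coloring of $\Z$, whose cylinder probabilities are given by an explicit rational recursion. Following \cite{HL,HSW}, we turn it into a point process. For each $r\le552$, color each residue class modulo $r$ by an independent copy. Any two distinct integers at distance at most $552$ then receive different vectors of colors. Go through the finitely many vectors in a fixed order, and select each point with the current vector unless a point within distance $552$ is already selected. The gaps between selected points lie in $[553,1105]$, so each can be cut by a fixed rule into pieces of lengths $23$ and $24$.

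Let $Z$ be the indicator process of the resulting points. It is a function of finite range of the colorings. So it is stationary and finitely dependent, and its law is computable.

Let $X$ be the process of System I or II, independent of $Z$. Number the points of $Z$ so that point $1$ is the first positive one. Starting at point $i$, write the ten bits $b_1,\dots,b_{10}$ of $X_i$ as the word $110\,b_10\,b_20\cdots b_{10}0$ of length $23$. Append a zero if the gap has length $24$. This defines a binary process $X'$, which is stationary because $X$ and $Z$ are stationary and independent.

Primes will refer to $X'$, and a superscript $Z$ to $Z$. Let $J_n=Z_1+\dots+Z_n\ge\lfloor n/24\rfloor$, and let $q=\E Z_0\ge1/24$.

\begin{lemma}\label{lem:binary}
For all large $n$ we have $\rho'(n)\le\rho(\lfloor n/24\rfloor)$. Moreover,
\[
\|K'_n-I'_n\|_2+\|K'_n-I^Z_n-I_{J_n}\|_2=O(\log^2n),\qquad H'=H^Z+qH .
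\]
The law of $X'$ is computable if that of $X$ is.
\end{lemma}

\begin{proof}
A function $\Phi_1$ of $(X'_u)_{u\le0}$ is a function of $(Z_u)_{u\le0}$ and $(X_i)_{i\le0}$. A function $\Phi_2$ of $(X'_u)_{u\ge n}$ is a function of $(Z_u)_{u\ge n-23}$ and $(X_{J_n+i})_{i\ge0}$. Given $Z$, their correlation is at most $\rho(\lfloor n/24\rfloor)$ in absolute value. By the stationarity of $X$, the means $\E[\Phi_1|Z]$ and $\E[\Phi_2|Z]$ depend only on these two parts of $Z$. They are therefore independent for large $n$. The law of total covariance gives the first claim.

The word $11$ occurs in $X'$ exactly at the points of $Z$. So each of $X'_{1:n}$ and $W=(Z_{1:n},X_{1:J_n})$ can be computed from the other and $O(1)$ further bits. The information of $W$ is $I_n^Z+I_{J_n}$. Both laws are computed by programs of $O(\log^2n)$ bits, so Lemma~\ref{lem:code} gives the $L^2$ bound. Taking expectations gives $H'$. The last claim is clear from the construction.
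\end{proof}

Combining this with Proposition~\ref{prop:hide}, we have for all large $m$ and $n$
\begin{equation}\label{eq:mix}
\varphi(m)\le n/25\quad\Longrightarrow\quad\rho(n)\le2^{-m/5}\ \text{ and }\ \rho'(n)\le2^{-m/5}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

Let $g_\ell(m)=\min\{k:\ell(k)\ge m\}=1+\#\{k:\ell(k)<m\}$. This function is regularly varying of index $1/\gamma\in(0,1)$. For any fixed integer $\Lambda\ge2$, Potter's bounds \cite[Theorems 1.5.6 and 1.5.12]{BGT} give
\begin{equation}\label{eq:potter}
\sum_{j\ge0}g_\ell(\Lambda^j)\min(1,m\Lambda^{-j})=O(g_\ell(m)),\qquad\sum_{j\ge0}2^{-j}g_\ell(2^jm)=O(g_\ell(m)).
\end{equation}
Exchanging the order of summation gives
\[
\sum_{j=0}^Jg_\ell(\Lambda^j)\Lambda^{-j/2}\asymp1+\sum_{k:\ \ell(k)<\Lambda^J}\ell(k)^{-1/2}.
\]
Consecutive terms on the left are comparable. So for fixed $j_0$ and $x>0$, as $n\to\infty$,
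\begin{equation}\label{eq:psi}
\sqrt n\sum_{j\ge j_0:\ \Lambda^j\le xn}g_\ell(\Lambda^j)\Lambda^{-j/2}\asymp\Psi(n).
\end{equation}
In particular, $g_\ell(n)=O(\Psi(n))$ and $\Psi(\lfloor n/24\rfloor)\asymp\Psi(n)$.

\subsubsection{Upper bound}

The hypothesis gives $G(n)=O(g_\ell(n))$. Apply Lemma~\ref{lem:block} with $b=1$, and note that $\var(\Sigma_{n,1})=O(n)$ by Theorem~\ref{thm:ibr}. By \eqref{eq:psi}, $\sd(K_n)$ and $\sd(I_n)$ are $O(\Psi(n))$. By \eqref{eq:bias} and \eqref{eq:potter}, $\E I_n-nH=O(g_\ell(n))=O(\Psi(n))$. For computable laws, use \eqref{eq:comp}. \qed

\subsubsection{Lower bound}

Use System I with
\[
\Lambda=\lceil8^{\gamma/(\gamma-1)}\rceil,\qquad L_j=\Lambda^j,\qquad D_j=\lceil ML_j/g_\ell(L_j)\rceil ,
\]
where $M$ is a large integer. We have $D_{j+1}/D_j\to\Lambda^{1-1/\gamma}\in[8,9]$, and $L_j/D_j$ grows exponentially. So for each $M$, \eqref{eq:param} holds once $j_0$ is large. The parameters are computable if $\ell$ is.

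By \eqref{eq:phi} and \eqref{eq:potter}, $\varphi(m)\le(C/M+o(1))g_\ell(m)$, where $C$ depends only on $\ell$. Also $g_\ell(5\ell(n))\le(5+o(1))n$. If $M$ is large enough, \eqref{eq:mix} with $m=5\ell(n)$ shows that $\rho(n)$ and $\rho'(n)$ are at most $2^{-\ell(n)}$ for all large $n$.

We next bound the fluctuations of $I_n=10n-N_n$ from below. Admissibility depends only on $\eta$, which is independent of $\xi$. So \eqref{eq:cov}, Lemma~\ref{lem:systems} and \eqref{eq:psi} give, for large $n$,
\[
\cov(N_n,\bar\xi_n)\ge\sum_{j:\ 4L_j\le n}p_j\,(n-2L_j)\,\frac12\sqrt{L_j/n}\ge\theta_1\Psi(n)
\]
with $\theta_1>0$. All levels are positively correlated with the same variable $\bar\xi_n$, and this is why their contributions add up.

Let $\mu\in\mathbb R$ and $Y=(I_n-\mu)/\Psi(n)$. Then $|\E Y\bar\xi_n|\ge\theta_1$, and $\sd(Y)\le C_1$ by part (a). If $|\E Y|\ge2C_1+1$, Chebyshev's inequality gives $P(|Y|\ge1)\ge3/4$. Otherwise $\|Y\|_2\le3C_1+1$. Since $\E\bar\xi_n^4\le3$, H\"older's inequality then gives
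\[
\theta_1\le\frac{\theta_1}2+(3C_1+1)\,3^{1/4}\,P\big(|Y|\ge\theta_1/2\big)^{1/4}.
\]
So there is $\theta_2>0$ such that $P(|I_n-\mu|\ge\theta_2\Psi(n))\ge\theta_2$ for all $\mu$ and all large $n$.

Apply this conditionally on $Z$, with length $J_n$ and center $\mu-I_n^Z$. We get
\[
P\big(|I_n^Z+I_{J_n}-\mu|\ge\theta_2\Psi(\lfloor n/24\rfloor)\big)\ge\theta_2 .
\]
Since $\log^2n=o(\Psi(n))$, Lemma~\ref{lem:binary} shows that $X'$ satisfies (b). \qed

\subsection{Proof of Theorem \ref{thm:shape}}

\subsubsection{Gaussian limit}

The mixing hypothesis gives $G(n)=o(\sqrt n)$. Hence $\E I_n-nH=o(\sqrt n)$ by \eqref{eq:bias}. Let $Y_n=I_n-\E I_n$ and $s_n=\|Y_n\|_2$. By \eqref{eq:comp}, $\liminf s_n/\sqrt n>0$, and it suffices to prove that $Y_n/s_n\to_dN(0,1)$.

Fix $k$. By repeated use of Lemma~\ref{lem:couple}(b), $Y_n$ can be coupled with a sum of $k$ independent copies of $Y_{\lfloor n/k\rfloor}$ with an $L^4$ error of $o(\sqrt n)=o(s_n)$. In particular, $s_n^2\sim k\,s^2_{\lfloor n/k\rfloor}$.

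Take $k=2$, and put $\kappa_n=\|Y_n\|_4/s_n$. For large $n$,
\[
\kappa_n\le(1+o(1))\Big(\frac{\kappa^4_{\lfloor n/2\rfloor}+3}2\Big)^{1/4}+o(1)\le0.9\,\kappa_{\lfloor n/2\rfloor}+2 .
\]
So $\kappa_n$ is bounded for large $n$. By the Berry--Esseen theorem, the standardized sum of $k$ copies is within $C/\sqrt k$ of $N(0,1)$ in Kolmogorov distance for all large $n$, with $C$ independent of $k$. Let $n\to\infty$ and then $k\to\infty$. \qed

\subsubsection{A process with no Gaussian limit}

Use System II with $L_j=64^j$ and $D_j=M8^j$. By \eqref{eq:phi}, $\varphi(m)\le C\sqrt m/M+O(\log^22m)$ with an absolute constant $C$. Fix the integer $M$ so large that \eqref{eq:mix}, with $m=\lceil5\lambda n^2\rceil$, gives $\rho'(n)\le2^{-\lambda n^2}$ for large $n$. This choice does not depend on $j_0$. We take $j_0$ large enough for \eqref{eq:param}, and enlarge it below.

We will show that $(N_n-\E N_n)/\sqrt n$ is close to a bounded variable whose variance is not small.

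\medskip
\emph{The bounded part.} Let $\partial_j$ be the set of $c$ such that $[c-L_j,c+L_j]$ lies in $[1,n]$ and $[c-2L_j,c+2L_j]$ does not. Then $|\partial_j|\le2L_j$, with equality if $4L_j\le n$, and $\partial_j$ is empty if $2L_j\ge n$. A center at which both types fit contributes $p_j$ to $\E[N_n|\xi]$, whatever the sign of $\Xi_{j,c}$. So $\E[N_n|\xi]$ is a constant plus
\[
B_n=\sum_jp_j\sum_{c\in\partial_j}\mathbf 1\{\Xi_{j,c}>0\},\qquad\text{and}\qquad 0\le B_n\le\sum_{j:\ 2L_j<n}\frac{8^j}{4M}\le\sqrt n .
\]
For large $n$, let $j$ be the largest level with $4L_j\le n$, so that $L_j>n/256$. By \eqref{eq:cov},
\[
\sd(B_n)\ge\cov(B_n,\bar\xi_n)\ge\frac{p_jL_j^{3/2}}{\sqrt n}\ge\theta_3\sqrt n,\qquad\theta_3=\frac1{2^{16}M}.
\]

\emph{The small part.} Let $\zeta_{j,c}$ indicate that $c$ is the center of an active interval of level $j$ inside $[1,n]$. It vanishes unless $c$ is a $j$-site. Given $\xi$, it depends only on $\eta$ in a set $c+\Theta_j$, where $\Theta_j$ is a fixed union of $O(j)$ intervals of length $O(jD_j)$. Thus $\zeta_{j,c}$ and $\zeta_{j,c'}$ are conditionally independent unless $c'\in c+\Theta_j-\Theta_j$. By \eqref{eq:ap}, this set never contains more than $Cj^3$ $j$-sites. Bounding each covariance by the expected product, we get
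\[
\var\Big(\sum_c\zeta_{j,c}\,\Big|\,\xi\Big)\le Cj^3\sum_{c=1}^nP(c\text{ is a $j$-site})\le Cnj^3/D_j ,
\]
with $C$ absolute. Therefore
\[
\big\|N_n-\E[N_n|\xi]\big\|_2\le\delta\sqrt n,\qquad\delta=C\sum_{j\ge j_0}j^{3/2}8^{-j/2}.
\]
Choose $j_0$ so large that $\delta<\theta_3/2$ and $\delta^2<P\big(|N(0,\theta_3^2/4)|>2\big)$.

\medskip
\emph{Limit points for $X$.} We now have $\var(I_n)\asymp n$. Every limit point in distribution of $(I_n-\E I_n)/\sqrt n$ has the form $Y=Y'+Y''$, where both terms are centered, $|Y'|\le1$, $\|Y'\|_2\ge\theta_3$ and $\|Y''\|_2\le\delta$. So $\sd(Y)\ge\theta_3/2$ and $P(|Y|>2)\le\delta^2$. By the choice of $\delta$, the variable $Y$ is neither constant nor normal.

\medskip
\emph{Limit points for $X'$.} Let $F_m=I_m-mH$. By the variance bound and \eqref{eq:exbias}, $\|F_m\|_2=O(\sqrt m)$. The increment $F_{a+m}-F_a$ equals $I(X_{a+1:a+m})-mH$ minus the number of active intervals in $[1,a+m]$ that contain both $a$ and $a+1$. Distinct subsets of these intervals give distinct members of $\T_m$, so their number is at most $\varphi(m)=O(\sqrt m)$. Hence $\|F_{a+m}-F_a\|_2=O(\sqrt m)$ uniformly in $a$. Since $Z$ is finitely dependent and independent of $X$,
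\[
\E\big(F_{J_n}-F_{\lfloor qn\rfloor}\big)^2=O\big(\E|J_n-\lfloor qn\rfloor|\big)=O(\sqrt n).
\]
By Lemma~\ref{lem:binary},
\[
K'_n=\big(I_n^Z+HJ_n\big)+F_{\lfloor qn\rfloor}+o(\sqrt n)\qquad\text{in }L^2 .
\]
The first two terms are independent. The first has variance $O(n)$, by Theorem~\ref{thm:clt} and the finite dependence of $Z$. So $\var(K'_n)\asymp n$.

Every limit point of the tight sequence $(K'_n-\E K'_n)/\sqrt n$ is thus a sum of two independent variables, one of which is neither constant nor normal. By Cram\'er's decomposition theorem, the sum is neither constant nor normal. By the convergence of types theorem, no other centering and scaling can give the limit $N(0,1)$ along a subsequence. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Use System I with $D_j=8^j$. Choose $L_j$ computably so that \eqref{eq:param} holds and
\[
\epsilon_n+n^{-1/2}\le2^{-14}\,8^{-j-1}\qquad\text{for all }n>L_j .
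\]
By \eqref{eq:phi}, $\varphi(m)\le50\cdot8^{-j_0}m$ for large $m$. If $j_0$ is large enough, \eqref{eq:mix} with $m=\lceil5\lambda n\rceil$ gives $\rho'(n)\le2^{-\lambda n}$ for large $n$.

Let $L_{j-1}<n\le L_j$. By \eqref{eq:exbias}, $\E I_m-mH\ge p_jm/2$ for all $m\le n$. Also $\E I_n^Z\ge nH^Z$ and $\E J_n=qn\ge n/24$. So Lemma~\ref{lem:binary} gives
\[
\E K'_n-nH'\ge\frac{p_jn}{48}-O(\log^2n)\ge2^{-14}8^{-j}n-O(\log^2n)\ge n\epsilon_n+\sqrt n-O(\log^2n).
\]
The right side exceeds $n\epsilon_n$ for large $n$. \qed

\subsection{Proof of Remark \ref{rem:beta}}\label{sec:beta}

Recall that $\beta(k)$ is the total variation distance between the joint law of $\big((X_i)_{i\le0},(X_i)_{i\ge k}\big)$ and the product of its marginals. Absolute regularity means $\beta(k)\to0$.

Take the process $X$ of Section~\ref{sec:rate} with $\ell(n)=n^3$. It satisfies \eqref{eq:cond}. The number of active intervals of level $j$ that contain $1$ is at most $3L_j/D_j$, and its mean is at least $L_j/(256D_j)$. So it is at least $R_j=L_j/(512D_j)$ with probability at least $1/1536$.

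Fix $k$, and let $U$, $\Gamma$ and $V$ be as in Step 3 of Proposition~\ref{prop:hide}, with $n>k+2L_j$. On the event just described, \eqref{eq:law} gives
\[
P(x_U,x_V)\ge P(x_U,x_\Gamma,x_V)\ge2^{R_j-10k}P(x_U)P(x_V).
\]
The set of pairs $(x_U,x_V)$ with $P(x_U,x_V)\ge2^{R_j-10k}P(x_U)P(x_V)$ thus has joint probability at least $1/1536$ and product probability at most $2^{10k-R_j}$. Since $R_j\to\infty$, we get $\beta(k+1)\ge1/1536$ for every $k$. \qed

\end{document}
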